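# Two-Sample Routing on Heterogeneous Servers: Spontaneous Synchronization and Failure of the Mean-Field Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the mean-field equilibrium of power-of-two-choices routing can misdescribe the steady state of a heterogeneous system at arbitrarily light total load. The systems we construct have Poisson arrivals, FIFO servers of two speeds, Erlang job sizes, and no information delay. The routing rule is either JSQ(2) or the Reflected UAS softmax applied to two sampled servers, with any parameters $\alpha,\beta>0$, $0\le\gamma<1$, $c\ge0$. As the number of servers grows with everything else fixed, the stationary system keeps a macroscopic, nearly periodic oscillation. Two queue lengths remain correlated, and the one-server law stays away from every mean-field equilibrium. The Erlang order and the speed ratio in the construction are large. The proof reduces the chain to a nonlinear diffusion equation for the service phases of the slow servers, finds a trapping region for that equation, and transfers it to the stationary chain by an entropy comparison.

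## 1. Introduction

Subedi [15] studies the Reflected UAS softmax rule for heterogeneous servers. That paper proves convergence of a deterministic surrogate and explains why the argument does not lift to the underlying continuous-time Markov chain (CTMC). Whether a deterministic equilibrium describes the stochastic system at all is left open. With many servers, the standard surrogate is the mean-field equilibrium. It treats empty queues exactly and assumes only that different queues become independent.

For rules that sample a fixed number of servers, there is much support for this assumption. With identical exponential servers it goes back to [17, 9]. Bramson, Lu and Prabhakar [4] proposed it for general job sizes. They proved it for identical FIFO servers when the hazard rate is decreasing, and also when the load is small enough [5]. Van Houdt [16] proved global attraction for a class of mean-field models with hyperexponential sizes. Agarwal and Ramanan [1], building on [2], conjectured the same steady-state limit for more general sizes and gave numerical evidence for two choices. Heterogeneous servers with exponential sizes are treated in [10] and, more recently, in [18].

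We prove that the assumption can fail with two choices, two server speeds and Erlang sizes. The total load can be arbitrarily small, so the light-load theorem of [5] does not extend to unequal speeds. The failure also affects the prediction for a single server: every mean-field equilibrium overestimates the probability that a slow server has a waiting job. The result covers JSQ(2) and the two-sample form of Reflected UAS with $0\le\gamma<1$, including the policy parameters $(20,0.85,0.5,0.5)$ of [15].

In our construction, a slow server that empties is refilled almost at once, and job sizes are nearly constant. Each slow server therefore acts as a clock that loses a little time whenever it empties. When two slow servers are sampled together, the outcome depends on their phases. Through this competition, a clock slightly behind the majority empties less often and catches up. The effect is weak, but it overcomes the randomness of the job sizes when the Erlang order is large.

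Oscillation or instability is known to arise from delayed information [11], from priorities and feedback in closed networks [12], and from class-dependent rates in flexible server pools [14]. Benaïm and Le Boudec [3] stress that a fixed point alone does not justify stationary independence. Our systems have one job class, one service per job, and current information. The proof borrows phase reduction from the theory of coupled oscillators [8], amplitude expansions of the kind used in [6], and the comparison of entrance and exit costs from [7].

Section 2 states the result. Sections 3 and 4 develop the deterministic theory. Section 5 derives the phase equation from the CTMC, and Section 6 completes the proof.

## 2. Model and Main Result

There are $N$ FIFO servers with unlimited buffers. Servers $1,\dots,n$, where $n=\lfloor\eta N\rfloor$, are slow and have speed $\mu_s$. The others are fast and have speed $\mu_f=\mu\mu_s$. Job sizes are independent Erlang variables with $k$ stages.

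We choose the time unit so that the mean service time is $1$ at a slow server and $1/\mu$ at a fast one. Jobs arrive as a Poisson process of rate $\lambda N$. The *total load* is $\lambda/(\eta+(1-\eta)\mu)$.

### 2.1 Two-Sample Routing Laws

Let $Q_i$ be the number of jobs at server $i$, and let $\xi_i\in\{s,f\}\times\mathbb Z_+$ record its type and queue length. Each arrival samples two servers $i,j$ uniformly with replacement. It joins $i$ with probability $\varpi(\xi_i,\xi_j)$, where $\varpi(\xi,\xi')+\varpi(\xi',\xi)=1$. Server $i$ thus receives jobs at rate
$$
\lambda_i=\frac{2\lambda}{N}\sum_{j=1}^N\varpi(\xi_i,\xi_j).\tag{1}
$$

Under *JSQ(2)* the shorter queue wins, and ties are broken uniformly. Under *two-sample Reflected UAS*,
$$
\varpi(\xi_i,\xi_j)=\frac{w_i}{w_i+w_j},\qquad w_i=\mu_i^\gamma\exp\bigl(-\alpha(Q_i+c)/\mu_i^\beta\bigr),
$$
where $\mu_i\in\{\mu_s,\mu_f\}$. These are the weights of [15], where they are normalized over all servers.

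Let $G_i\in\{0,\dots,k-1\}$ count the completed stages of the job in service, with $G_i=0$ at an idle server. The pairs $(Q_i,G_i)$ form an irreducible CTMC.

### 2.2 Deterministic Surrogate

Given laws $H_s,H_f$ for the state of one slow and one fast server, put $H=\eta H_s+(1-\eta)H_f$. Feed an isolated server at the state-dependent rate $2\lambda\int\varpi(\xi,\xi')\,H(d\xi')$. The pair $(H_s,H_f)$ is a *mean-field equilibrium* if each law is stationary for the isolated server of its type.

### 2.3 Main Theorem

Let $Y_i=(Q_i-1)^+$, and let $\sigma_j^N(t)$ be the fraction of slow servers with $Y_i(t)\ge j$. For a function $g$ on $[0,1]$, write $\operatorname{var}(g)=\int_0^1g^2-(\int_0^1g)^2$.

**Theorem 2.1.** *There is an absolute constant $\delta_0>0$ with the following property. Let the rule be JSQ(2), or two-sample Reflected UAS with $\alpha,\beta>0$, $0\le\gamma<1$, $c\ge0$. For every $\varepsilon>0$ there are $k,\mu_s,\mu_f,\eta,\lambda$, independent of $N$ and with total load below $\varepsilon$, such that the CTMC is positive recurrent for all large $N$ and satisfies the following in stationarity.*

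1. *With probability tending to one as $N\to\infty$,*
$$
\operatorname{var}(\sigma_1^N)\ge\delta_0\qquad\text{and}\qquad\int_0^1|\sigma_1^N(t+1)-\sigma_1^N(t)|\,dt\le\varepsilon .
$$
2. *The slow servers $1$ and $2$ satisfy*
$$
\liminf_{N\to\infty}\operatorname{Cov}\bigl(\mathbf 1_{\{Q_1\ge2\}},\mathbf 1_{\{Q_2\ge2\}}\bigr)\ge\delta_0 .
$$
3. *Mean-field equilibria exist, and each of them satisfies*
$$
\limsup_{N\to\infty}\mathbb P(Q_1\ge2)\le H_s(Q\ge2)-\delta_0 .
$$

### 2.4 Anchor Family

Put $\varpi_0=\varpi((s,0),(f,0))$. For constants $b,L>0$, we consider systems satisfying three conditions.

- **(A1)** $\lambda\eta=b$, $\;2\lambda\varpi_0=k/L$, and $\mu\ge k^4\lambda$.
- **(A2)** $\varpi((s,q),(s,q'))\le k^{-2}$ for $q>q'$, and $\varpi((s,q),(f,0))\le\varpi_0k^{-2}$ for $q\ge1$.
- **(A3)** $\varpi((s,q),(f,q'))\le2\varpi_0e^{q'}$ for all $q,q'$.

For large $k$ we have $\lambda\ge1$ and $\eta\le1/2$, so the total load is at most $2k^{-4}$.

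Both rules admit such systems for every large $k$. For JSQ(2), $\varpi_0=1/2$, and (A2) and (A3) are automatic. For Reflected UAS, put $a_s=\alpha/\mu_s^\beta$ and $a_f=\alpha/\mu_f^\beta$. When $\mu\ge1$, an idle fast server has at least the weight of an idle slow one. Hence
$$
\varpi((s,q),(f,q'))\le2\varpi_0e^{-a_sq+a_fq'} .
$$
First choose $\mu_s$ so small that $2e^{-a_s}\le k^{-2}$, which gives (A2). Then let $\mu_f\to\infty$. Eventually $a_f\le1$, which gives (A3). Also $\lambda=k/(2L\varpi_0)=O(\mu^\gamma)=o(\mu)$, which gives (A1) with $\eta=b/\lambda$.

The parameters are chosen in the order $b,L,k,N$. Throughout, $b$ is a sufficiently small absolute constant. All estimates are uniform over systems satisfying (A1)–(A3).

## 3. Frozen-Phase Theory

Let $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathcal P$ be the compact space of probability measures on $\mathbb T$, with the Wasserstein metric $d$. Write $\mathsf u$ for the uniform law.

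### 3.1 Periodic Dynamics

We first describe the slow servers when refilling is instantaneous and service times equal one. A *frozen process* with phase law $\rho\in\mathcal P$ consists of a phase $\theta\sim\rho$ and a process $Y(t)\in\mathbb Z_+$ with two kinds of transition.

- At the *ticks*, which are the positive times in $\theta+\mathbb Z$, it jumps to $(Y-1)^+$.
- It jumps from $j$ to $j+1$ at rate $b(\sigma_j^*(t)+\sigma_{j+1}^*(t))$, where $\sigma_j^*(t)=\mathbb P(Y(t)\ge j)$.

If $\rho$ has finite support, such a process exists for every initial law. Indeed, between ticks $\sigma^*$ solves the triangular system $\dot\sigma_j^*=b((\sigma_{j-1}^*)^2-(\sigma_j^*)^2)$.

Let $m(s,t,\theta)$ count the points of $\theta+\mathbb Z$ in $(s,t]$. In a periodic regime, the conditional tails $x_j(t,\theta)=\mathbb P(Y(t)\ge j\mid\theta)$ solve
$$
x_j(t,\theta)=b\int_{-\infty}^tg_{j+m(s,t,\theta)}(s,\theta)\,ds,\qquad j\ge1,\tag{2}
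$$
where
$$
g_j=(\sigma_{j-1}+\sigma_j)(x_{j-1}-x_j),\qquad \sigma_j(t)=\int x_j(t,\theta)\rho(d\theta),\qquad x_0=\sigma_0=1 .
$$
We study (2) among Borel functions of period one in $t$, with norm $\|x\|=\sup_{j\ge1,t,\theta}2^j|x_j(t,\theta)|$. Define
$$
p[\rho](\theta)=1-x_1(\theta-,\theta),\qquad J[\rho](\theta)=x_2(\theta-,\theta).
$$
Thus $p[\rho](\theta)$ is the probability that a completion at phase $\theta$ empties the server.

**Proposition 3.1.**

(a) *For each complex measure $\rho$ of mass one and total variation below $2$, equation (2) has a unique solution with $\|x\|\le1$. It satisfies $\|x\|\le12b$, is analytic in $\rho$, and commutes with rotations.*

(b) *On $\mathcal P$ we have $\|x[\rho]-x[\rho']\|\le Cb\|\rho-\rho'\|_{TV}$. The maps $(\rho,\theta)\mapsto p[\rho](\theta)$ and $\rho\mapsto\sigma_1[\rho]\in L^2(\mathbb T)$ are continuous for the metric $d$.*

(c) *Consider a frozen process with phase law $\rho$ and $\mathbb EY(0)\le K$. Put $x_j^*(t)=\mathbb P(Y(t)\ge j\mid\theta,Y(0))$. For every $r\ge1$, on the event $\{Y(0)\le r\}$,*
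$$
\sup_j|x_j^*(t)-x_j(t,\theta)|\le2^{r+2}e^{-t/2}+K/r .
$$
*Consequently $\sup_j|\sigma_j^*(t)-\sigma_j(t)|\le2^{r+2}e^{-t/2}+3K/r$.*

*Proof.* (a) On the unit ball, $|g_j|\le6\cdot2^{-j}$. Also $\int_{-\infty}^t2^{-m(s,t,\theta)}ds\le2$. The right side of (2) therefore has norm at most $12b$ and Lipschitz constant $O(b)$. The Picard iterates are polynomials in $\rho$ and converge uniformly. Uniqueness gives the rotation property.

(b) The first bound is Cauchy's estimate. For continuity, consider the following property: whenever $\rho_l\to\rho$ and $\theta_l\to\theta$,
$$
x_j[\rho_l](t,\theta_l)\to x_j[\rho](t,\theta)\qquad\text{for all }t\notin\theta+\mathbb Z .
$$
If one Picard iterate has this property, then its $\sigma_j(t)$ converges at every $t$ that is not an atom of $\rho$. Dominated convergence in (2) passes the property to the next iterate. It therefore holds for the solution. One more use of dominated convergence gives both continuity claims.

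(c) Let $D(t)$ be the supremum of $2^j|x_j^*(t)-x_j(t,\theta)|$ over $j$, $\theta$ and $Y(0)\le r$. It is locally bounded because the birth rates are bounded. By Markov's inequality, $|\sigma_j^*-\sigma_j|\le D+2K/r$. Subtracting the integral equations started at time zero gives
$$
D(t)\le2^{1-t}D(0)+24b\int_0^t2^{-(t-s)}\bigl(D(s)+K/r\bigr)\,ds .
$$
Since $D(0)\le2^{r+1}$, Gronwall's inequality proves the claim when $24b\le\log2-\frac12$. $\square$

### 3.2 Scalar Consistency Equation

Put $\bar\sigma[\rho]=\int_0^1\sigma_1(t)\,dt$ and $V[\rho]=\operatorname{var}(\sigma_1[\rho])$. By rotation invariance, $\sigma_1[\mathsf u]$ is constant.

**Proposition 3.2.** *For every $\rho\in\mathcal P$,*
$$
(1-b)e^{b(1+\bar\sigma)}+b\bar\sigma^2=1-bV[\rho].\tag{3}
$$
*Moreover $\bar\sigma[\rho]\le\bar\sigma[\mathsf u]-V[\rho]/2$, and $V[\rho]>0$ whenever $\rho\ne\mathsf u$.*

*Proof.* Between ticks, $1-x_1$ decays at rate $b(1+\sigma_1)$. Just after a tick it equals $1-J$. Hence
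$$
p=(1-J)e^{-b(1+\bar\sigma)}.\tag{4}
$$
Periodicity gives $(x_j-x_{j+1})(\theta-,\theta)=b\int_0^1g_j(t,\theta)\,dt$. Integrating against $\rho$ and telescoping yields
$$
\int x_j(\theta-,\theta)\rho(d\theta)=b\int_0^1\sigma_{j-1}^2\,dt .
$$
Thus $\int p\,d\rho=1-b$ and $\int J\,d\rho=b(\bar\sigma^2+V)$. Integrating (4) now gives (3). On $|\bar\sigma|\le6b$, the derivative of the left side of (3) lies in $(0,2b]$. This proves the inequality for $\bar\sigma$.

By (4), $(x_1-x_2)(\theta-,\theta)=(1-J)(1-e^{-b(1+\bar\sigma)})$. So, as distributions on $\mathbb T$,
$$
\sigma_1'=b(1-\sigma_1^2)-(1-e^{-b(1+\bar\sigma)})(1-J)\rho .
$$
If $V[\rho]=0$, then $(1-J[\rho])\rho$ is a multiple of $\mathsf u$. Since $J[\mathsf u]$ is a small constant, this implies
$$
\|\rho-\mathsf u\|_{TV}\le4\|J[\rho]-J[\mathsf u]\|_\infty\le Cb\|\rho-\mathsf u\|_{TV}.
$$
Hence $\rho=\mathsf u$. $\square$

### 3.3 Expansion of the Emptying Probability

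Define periodic functions $S,\Sigma,\Xi$ of mean zero by
$$
S'=1-\rho,\qquad\Sigma'=S,\qquad\Xi'=\Sigma .
$$
With $\{\cdot\}$ denoting the fractional part, $\int\{t-\theta\}\rho(d\theta)=\frac12+S(t)$.

**Proposition 3.3.** *Let $\bar p[\rho]=\int_0^1p[\rho](\theta)\,d\theta$. Uniformly over the complex measures of Proposition 3.1(a),*
$$
p[\rho]=\bar p[\rho]-b^3\bigl(1-\tfrac32b\bigr)\Sigma-b^4\,\Xi+\mathcal R[\rho],\qquad\|\mathcal R[\rho]\|_\infty\le Cb^5.\tag{5}
$$

*Proof.* Substituting $\|x\|\le12b$ into (2) gives $x_j=O(b^32^{-j})$ for $j\ge2$. A second substitution gives $x_3=O(b^7)$. Therefore
$$
J(\theta)=b\int_0^1\sigma_1(\theta+a)\,x_1(\theta+a,\theta)\,da+O(b^5).\tag{6}
$$

For $0\le a<1$, the equation $\dot x_1=b(1+\sigma_1)(1-x_1)$ first gives $x_1(\theta+a,\theta)=ba+O(b^2)$. Hence $\sigma_1=b(\frac12+S)+O(b^2)$. Iterating once,
$$
x_1(\theta+a,\theta)=ba+b^2\Bigl[\frac{a-a^2}{2}+\Sigma(\theta+a)-\Sigma(\theta)\Bigr]+O(b^3).
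$$
Put $a=\{t-\theta\}$ and integrate the bracket against $\rho$. The result has derivative $-S+S=0$ in $t$. So
$$
\sigma_1=b\bigl(\tfrac12+S\bigr)+b^2C_\rho+O(b^3),
$$
where $C_\rho$ is bounded and independent of $t$.

Integration by parts gives
$$
\int_0^1aS(\theta+a)\,da=\Sigma(\theta),\qquad\int_0^1\frac{a-a^2}{2}S(\theta+a)\,da=\Xi(\theta).
$$
Thus, up to a term independent of $\theta$, equation (6) becomes
$$
J=b^3(1-b/2)\Sigma+b^4\Xi+O(b^5).
$$
Insert this into (4). The exponential factor there is independent of $\theta$ and equals $1-b+O(b^2)$. $\square$

## 4. Deterministic Phase Dynamics

### 4.1 The Phase Equation

Section 5 shows that, on the time scale $k$, the phase law follows
$$
\partial_\tau\rho=\tfrac12\partial_\theta^2\rho-\partial_\theta\bigl((Lp[\rho]+v)\rho\bigr)\tag{7}
$$
with $v=0$. We also allow a *control* $v(\tau,\theta)$, meaning a function that is continuous on $[0,1]\times\mathbb T$ and zero for $\tau>1$.

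For a path in $\mathcal P$ and a real trigonometric polynomial $\varphi$, define the residual
$$
\mathcal E_\varphi^v(\tau)=\langle\rho_\tau-\rho_0,\varphi\rangle-\int_0^\tau\bigl\langle\rho_s,\tfrac12\varphi''+(Lp[\rho_s]+v)\varphi'\bigr\rangle\,ds .
$$
A solution of (7) is a path whose residuals all vanish. Put $\omega=2\pi$ and write $\rho=\sum_mz_me^{im\omega\theta}$.

**Proposition 4.1.** *Equation (7) has a unique solution $\Phi_\tau^v\rho_0$ for each $\rho_0\in\mathcal P$. For $\tau>0$, the map $\Phi^v_\tau$ is continuous from $(\mathcal P,d)$ to $L^2$.*

*Given $v,T,\epsilon$, there are $\delta>0$ and finitely many test functions $\varphi$ with the following property. Any measurable path with $\sup_{\tau\le T}|\mathcal E^v_\varphi(\tau)|\le\delta$ for each of them satisfies $d(\rho_T,\Phi_T^v\rho_0)<\epsilon$.*

*Proof.* Map a path $\rho$ to the marginal laws of the diffusion with drift $Lp[\rho_\tau]+v$ and initial law $\rho_0$. The drift is bounded and Lipschitz in total variation. The derivative of the heat kernel has $L^1$ norm $O(\tau^{-1/2})$. By Duhamel's formula, the map is a contraction in total variation on short intervals. This gives existence, and the same estimate gives uniqueness.

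Now take a sequence of paths whose residuals tend to zero for every $\varphi$. Their Fourier coefficients are asymptotically equicontinuous, so a subsequence converges uniformly. Its limit is a solution, by Proposition 3.1(b). Together with uniqueness, this proves the last assertion and continuity for $d$.

Finally, the Fourier form of (7) gives
$$
|z_m(\tau)|\le|z_m(0)|e^{-\omega^2m^2\tau/2}+C/|m|,\qquad m\ne0 .
$$
This upgrades convergence for $d$ to convergence in $L^2$. It also shows that solutions with initial data in $L^2$ are continuous in $L^2$. $\square$

### 4.2 A Trapping Region

Write $\Phi=\Phi^0$.

**Proposition 4.2.** *For small $b$ there are $L>0$, a compact set $\mathcal K\subset\mathcal P$, a number $\epsilon_0>0$ and an integer $T$ such that, with $\mathcal A=\{\rho:d(\rho,\mathcal K)<\epsilon_0\}$:*

(a) *$\mathsf u\notin\overline{\mathcal A}$ and $\Phi_T(\overline{\mathcal A})\subset\mathcal K$;*

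(b) *there are controls $v$ of arbitrarily small supremum norm with $\Phi^v_\tau\mathsf u\in\mathcal K$ for all large $\tau$.*

*Proof.* **Fourier equations.** Put
$$
L=\frac{\Gamma\omega^4}{2b^4},\qquad\nu=\frac{\omega(1-\frac32b)}{b},\qquad F_j=\Gamma\Bigl(\frac{i\nu}{j^2}+\frac1{j^3}\Bigr),
$$
where $\frac12\le\Gamma\le2$. Let a dot denote differentiation with respect to $\omega^2\tau/2$.

The Fourier coefficients of $\Sigma$ and $\Xi$ are $z_j/(j\omega)^2$ and $-iz_j/(j\omega)^3$. By (5), the uncontrolled equation reads
$$
\dot z_m=-m^2z_m-im\,\Omega[\rho]z_m+m\sum_{j\ne0}F_jz_jz_{m-j}+m\,r_m[\rho].\tag{8}
$$
Here $\Omega=2L\bar p/\omega$ is real and rotation invariant, so it has no linear term in $h=\rho-1$. The $r_m$ are the Fourier coefficients of $-2iL\rho\mathcal R[\rho]/\omega$. This is an analytic $L^2$-valued function of $h$ on $\|h\|_2<1$, bounded by $Cb$. Its Taylor coefficients of orders one to three are therefore $O(b)$.

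By rotation symmetry, the linearization at $\mathsf u$ is diagonal, with eigenvalues
$$
\zeta_m=-m^2-im\Omega[\mathsf u]+mF_m+O(b|m|).
$$
For $|m|\ge2$ we have $\operatorname{Re}\zeta_m\le-m^2/2$. The number $\operatorname{Re}\zeta_1$ is affine and increasing in $\Gamma$, and it vanishes at some $\Gamma_c=1+O(b)$.

**The cubic coefficient.** Write $z=z_1$, and let $h_\perp$ be the part of $h$ with $|m|\ge2$. Suppose $z$ is small and $\|h_\perp\|_2=O(|z|^2)$. Rotation symmetry determines which monomials can appear in (8):
$$
\dot z=\zeta_1z+q_1\bar zz_2+q_3|z|^2z+O(|z|^4),\qquad\dot z_2=\zeta_2z_2+q_2z^2+O(|z|^3).
$$
The constants in these two remainders may depend on $b$. Set
$$
Z=z+\frac{q_1}{\zeta_1-\bar\zeta_1-\zeta_2}\,\bar zz_2 .
$$
Then
$$
\dot Z=\zeta_1Z+\ell|Z|^2Z+O(|Z|^4),\qquad\ell=q_3+\frac{q_1q_2}{\zeta_1-\bar\zeta_1-\zeta_2}.\tag{9}
$$

Take $\Gamma=\Gamma_c$ and put $\nu_c=\Gamma_c\nu$, which is of order $1/b$. From (8),
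$$
\begin{aligned}
q_1&=F_2+F_{-1}+O(b)=-\tfrac78+\tfrac54i\nu_c+O(b),\\
q_2&=2F_1+O(b)=2+2i\nu_c+O(b),\\
\zeta_1-\bar\zeta_1-\zeta_2&=\tfrac{15}4+\tfrac32i\nu_c+O(b).
\end{aligned}
$$
Also $\operatorname{Re}q_3=O(b)$, because the contribution of $\Omega$ to $q_3$ is imaginary. Hence
$$
\operatorname{Re}\ell=\frac{-\frac{105}{16}-\frac{33}{4}\nu_c^2}{\frac{225}{16}+\frac94\nu_c^2}+O(b)=-\frac{11}{3}+O(b).
$$
Fix $b$ so small that this is negative. From now on, constants may depend on $b$, but not on $\Gamma$ near $\Gamma_c$.

**An invariant region.** The nonlinear part of (7) is the derivative of a function with $L^2$ norm $O(\|h\|_2^2)$. Apply Young's inequality to each mode with $|m|\ge2$ and sum. For small $\|h\|_2$ we get, in integrated form,
$$
\bigl(\|h_\perp\|_2^2\bigr)^{\boldsymbol\cdot}\le-2\|h_\perp\|_2^2+C_1\|h\|_2^4 .
$$
Let $y=\|h_\perp\|_2^2/|z|^4$ and $A=18C_1$. Choose $r_0$ and $\Gamma-\Gamma_c>0$ small. On the region $\{y\le4A,\ 0<|z|\le r_0\}$ we then have
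$$
\|h\|_2^2\le3|z|^2,\qquad\bigl|(\log|z|)^{\boldsymbol\cdot}\bigr|\le\tfrac14,\qquad0.9\le|Z|/|z|\le1.1 .
$$
Put $a^2=\operatorname{Re}\zeta_1/|\operatorname{Re}\ell|$. In the same region,
$$
\dot y\le-y+A/2,\qquad(\log|Z|)^{\boldsymbol\cdot}=|\operatorname{Re}\ell|\,(a^2-|Z|^2)+O(|Z|^3).
$$
Fix $\Gamma$ so close to $\Gamma_c$ that $4a\le r_0$ and the last expression is uniformly positive for $|Z|\le a/2$ and uniformly negative for $2a\le|Z|\le3a$. This fixes $L$.

Define subsets of $\mathcal P$ by
$$
\begin{aligned}
\mathcal K&=\{y\le A,\ a/2\le|Z|\le2a,\ |z|\le r_0\},\\
\mathcal O&=\{y<4A,\ a/3<|Z|<3a,\ |z|<r_0\}.
\end{aligned}
$$
Every solution starting in the above region with $|Z|\le3a$ enters $\mathcal K$ and stays there. The entrance time is bounded uniformly on $\mathcal O$.

The set $\mathcal K$ is compact for $d$, because Fourier coefficients are continuous and $\|h_\perp\|_2$ is lower semicontinuous. The set $\mathcal O$ is relatively open in $L^2$ and contains $\mathcal K$. By Proposition 4.1, $\Phi_1^{-1}(\mathcal O)$ is a $d$-open neighborhood of $\mathcal K$. It excludes $\mathsf u$. Choosing $\epsilon_0$ so that $\overline{\mathcal A}$ lies in this neighborhood proves (a).

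**A small control.** For $0\le\tau\le1$, put $\rho_\tau=1+\delta\tau\cos\omega\theta$ and
$$
v=\frac{\frac12\partial_\theta\rho_\tau-\delta\omega^{-1}\sin\omega\theta+Lp[\mathsf u]}{\rho_\tau}-Lp[\rho_\tau].
$$
This path solves (7), and $\|v\|_\infty=O(\delta)$. At $\tau=1$ it has $y=0$ and $Z=\delta/2$. For small $\delta>0$, the uncontrolled flow then carries it into $\mathcal K$. $\square$

The constants $b$ and $L$ are now fixed.

## 5. Direct CTMC Calculation

Define the phase of a slow server and the empirical phase law by
$$
\theta_i(t)=t-G_i(t)/k\pmod1,\qquad\rho^N(t)=\frac1n\sum_{i\le n}\delta_{\theta_i(t)} .
$$
Let $\iota(t)$ be the fraction of slow servers that are idle. Let $nR(t)$ count the completions in $(0,t]$ that empty a slow server. Statements below hold for $k$ large, and then for $N$ large depending on $k$.

We use Bernstein's inequality in the following form [13, Appendix B]. If a martingale $\mathcal M$ starts at zero and has jumps bounded by $j$, then
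$$
\mathbb P\Bigl(\sup_{s\le t}|\mathcal M_s|\ge y,\ \langle\mathcal M\rangle_t\le w\Bigr)\le2\exp\Bigl(-\frac{y^2}{2w+2jy}\Bigr).
$$

### 5.1 Rates and Moment Bounds

The influence of busy fast servers is controlled by
$$
\chi=\frac{2\lambda}{N}\sum_{j>n}\psi(Q_j),\qquad\psi(q)=\min\{1,2\varpi_0e^q\}\mathbf 1_{\{q\ge1\}} .
$$
Let $\lambda_0$ be the arrival rate at an idle slow server. By (1) and (A1)–(A3),
$$
|\lambda_0-k/L|\le1+\chi.\tag{10}
$$
For a busy slow server with $Y_i=j$, the same conditions give
$$
|\lambda_i-b(\sigma_j^N+\sigma_{j+1}^N)|\le\chi+\iota+C/k,\qquad\lambda_i\le3b+\chi.\tag{11}
$$

**Proposition 5.1.** *The CTMC is positive recurrent. In stationarity, with an absolute constant $C_0$,*
$$
\mathbb E\exp\Bigl(kn\int_0^t\chi\Bigr)\le e^{n(1+t)/k},\qquad\mathbb E\exp\Bigl(\sum_{i\le n}Q_i\Bigr)\le e^{C_0n}.\tag{12}
$$

*Proof.* Start from the empty state. Give each server an independent unit-rate Poisson point process $\mathcal N_i$ on $\mathbb R_+^2$. A point $(t,y)$ is an arrival if its height $y$ is at most $\lambda_i(t-)$. Use independent Poisson processes for potential stage completions. Let $U_i$ be the number of remaining stages at server $i$ divided by $k$, so that $Q_i=\lceil U_i\rceil$.

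Each fast server is dominated by a queue $\bar U_j$ that accepts all points of height at most $2\lambda$. These dominating queues are independent. Let $\bar\chi\ge\chi$ be computed from them. Their generator $\mathcal L$ satisfies
$$
\mathcal Le^u\le-\tfrac14\mu e^u\quad(u>0),\qquad\mathcal Le^u\le4\lambda\quad(u=0).\tag{13}
$$
In particular $\mathbb E(e^{\bar U_j(t)}-1)\le16\lambda/\mu\le1$.

Set
$$
\vartheta=2\lambda kn/N,\qquad\kappa=48\vartheta\varpi_0/\mu,\qquad W(u)=1+\kappa(e^u-1).
$$
We have $\vartheta\le\mu/8$. So for $u>0$,
$$
\vartheta\psi(\lceil u\rceil)W(u)\le\vartheta(6\varpi_0+\kappa)e^u\le\tfrac14\kappa\mu e^u .
$$
By (13), $(\mathcal L+\vartheta\psi)W\le4\lambda\kappa W$ everywhere. The associated supermartingale gives
$$
\mathbb E\exp\Bigl(\vartheta\int_s^t\psi(\lceil\bar U_j\rceil)\Bigr)\le e^{4\lambda\kappa(1+t-s)} .
$$
By (A1), $4\lambda\kappa N\le192n/(Lk^2)\le n/k$. Multiplying over the fast servers yields
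$$
\mathbb E\exp\Bigl(kn\int_s^t\bar\chi\Bigr)\le e^{n(1+t-s)/k}.\tag{14}
$$

For a slow server, let $A_i$ count the points of $\mathcal N_i$ below $3b+\bar\chi$. Let $\Pi_i$ be its process of potential stage completions. Considering the start of the current busy period and using (11),
$$
U_i(t)\le1+\max_{1\le l\le\lceil t\rceil}\Bigl[A_i(t-l,t]-\frac1k\Pi_i(t-l+1,t]\Bigr],
$$
where intervals are truncated at zero. Given $\bar\chi$, these upper bounds are independent. Each has exponential moment at most
$$
e\sum_l\exp\Bigl(6bl+2\int_{t-l}^t\bar\chi-\frac{l-1}{2}\Bigr)\le Ce^{2X},\qquad X=\max_l\Bigl(\int_{t-l}^t\bar\chi-\frac l8\Bigr).
$$
By (14), $\mathbb Ee^{2nX}\le\sum_{l\ge1}e^{-nl/4+n(1+l)/k}\le C$. So the second bound in (12) holds uniformly in time.

The chain is therefore tight, and hence positive recurrent. Both bounds pass to the stationary limit. $\square$

We also need two counting bounds, valid from any initial state. First, the number of slow stages completed in an interval of fixed length $t$ is dominated by a Poisson variable of mean $nkt$. Hence, except with probability $e^{-c_tnk}$,
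$$
\text{at most }n(t+2)\text{ jobs are completed at slow servers in that interval.}\tag{15}
$$
Second, the number $A$ of arrivals to idle slow servers by time $t$ is at most $n(1+R(t))$. Its compensator is $\hat A=n\int_0^t\lambda_0\iota$, and $e^{\hat A/2-A}$ is a supermartingale. Together with (10), this shows that, except with probability $e^{-ny/2}$,
$$
\frac{k}{2L}\int_0^t\iota-\int_0^t\chi\;\le\;\int_0^t\lambda_0\iota\;\le\;2+2R(t)+y.\tag{16}
$$

### 5.2 One Block of Bounded Length

**Proposition 5.2.** *Fix $K,\delta>0$ and a smooth function $f$ on $\mathbb T$. There are an integer $M\ge2$ and $c_1>0$, both independent of $k$ and $N$, with the following property. Start from any state with $\sum_{i\le n}Q_i\le Kn$. Outside an event of probability $e^{-c_1n}$, the condition $\int_0^M\chi\le k^{-1/2}$ implies*
$$
\Bigl|\int_0^Mf\,dR-\int_0^M\bigl\langle\rho^N(t),f\,p[\rho^N(t)]\bigr\rangle dt\Bigr|\le\delta M\tag{17}
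$$
*and*
$$
\int_{M-2}^M\bigl|\sigma_1^N(t)-\sigma_1[\rho^N(0)](t)\bigr|\,dt\le\delta.\tag{18}
$$

*Proof.* We choose $M$ large, then $\epsilon$ small, then $k$ large. Call a statement *typical* if the probability that it fails while $\int_0^M\chi\le k^{-1/2}$ is exponentially small in $n$, at a rate independent of $k$.

Put $\rho=\rho^N(0)$. Let $\sigma^*$ be the tails of the frozen process whose initial law is the empirical law of $(\theta_i(0),Y_i(0))$. For each slow server, construct $Y_i^*$ with initial value $Y_i(0)$, ticks in $\theta_i(0)+\mathbb Z$, and birth rates $b(\sigma_j^*+\sigma_{j+1}^*)$. Use the same point process $\mathcal N_i$ as for its real arrivals. The $Y_i^*$ are independent. Drive the real stage completions by independent rate-$k$ Poisson processes $\Pi_i$, now indexed by cumulative busy time.

**Timing.** The *windows* of server $i$ consist of the times within $\epsilon$ of $\theta_i(0)+\mathbb Z$. Call the server *regular* if the following hold on $[0,M]$:

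- $|\Pi_i(s)/k-s|\le\epsilon/2$ for all $s$;
- its total idle time is at most $\epsilon/2$;
- $\mathcal N_i$ has no point of height at most one in its windows.

The first and third conditions fail independently across servers, with probability at most $3M\epsilon$. By (15) and (16), typically $\int_0^M\iota\le CM/k$, which controls the second. So typically the irregular fraction is at most $4M\epsilon$.

The phase of a regular server stays within $\epsilon$ of its initial value. Its $l$th completion thus lies in the window of its $l$th tick, and it is idle only inside windows.

**Routing.** Declare a server *spoiled* at the first time that it is busy and one of two things happens:

- it accepts a point of height above one;
- $Y_i=Y_i^*$, and a point is accepted by exactly one of the two processes.

A regular, unspoiled server has $Y_i=Y_i^*$ outside its windows. It empties at a completion exactly when $Y_i^*=0$ just before the corresponding tick.

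Let $B(t)$ be the spoiled fraction, and put $\Delta=\sup_j|\sigma_j^N-\sigma_j^*|$. By (11), the rate at which each server is spoiled is at most $\Delta+2\chi+\iota+C/k$. In turn, $\Delta(t)$ is at most the sum of four terms:

- the spoiled fraction $B(t)$;
- the irregular fraction;
- the fraction of servers that are in a window at time $t$;
- the supremum distance between $\sigma^*(t)$ and the empirical tails of the $Y_i^*(t)$.

The third term has integral at most $2M\epsilon$ over $[0,M]$. The fourth has second moment at most $(K+M)/n$, by summing variances over $j$. Its integral is typically below $\epsilon$, by the bounded differences inequality.

By Bernstein's inequality, $B$ typically stays within $\epsilon$ of its compensator. Thus typically $B(t)\le\int_0^tB+C_M\epsilon$ on $[0,M]$. Gronwall's inequality gives
$$
B(M)+\int_0^M\Delta\le C_M\epsilon .
$$
With Proposition 3.1(c), this proves (18).

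**Emptyings.** Each regular, unspoiled server completes at least $M-1$ jobs. By (15), the remaining slow servers typically complete at most $n(3+C_M\epsilon)$ jobs in total. Hence $\int_0^Mf\,dR$ typically differs by at most $C+C_M\epsilon$ from
$$
\frac1n\sum_{i\le n}f(\theta_i(0))\,\#\{\text{ticks in }(0,M]\text{ preceded by }Y_i^*=0\},
$$
where $C$ does not depend on $M$. By Hoeffding's inequality, this sum is typically within one of its mean. By Proposition 3.1(c), with $r$ and then $M$ large, that mean is within $\delta M/4$ of $M\langle\rho,fp[\rho]\rangle$.

Finally, typically $d(\rho^N(t),\rho)\le C_M\epsilon$ on $[0,M]$. The map $\rho\mapsto\langle\rho,fp[\rho]\rangle$ is uniformly continuous, so (17) follows. $\square$

### 5.3 The Slow Time Scale

Let $\mathbb P$ be the stationary law, and write $\rho_\tau=\rho^N(k\tau)$. Call a family of events *negligible* if
$$
\limsup_{k\to\infty}\ \limsup_{N\to\infty}\ \frac1n\log\mathbb P(\cdot)=-\infty .
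$$

Let $\mathcal M_\varphi$ be the martingale part of $\langle\rho_\tau,\varphi\rangle$. A phase jumps only at a stage completion, and then by $-1/k$. So $\mathcal M_\varphi$ has jumps $O(1/(nk))$ and bracket $O(\tau/n)$. For fixed $T'$ and $\delta$, Bernstein's inequality gives
$$
\mathbb P\Bigl(\sup_{\tau\le T'}|\mathcal M_\varphi(\tau)|>\delta\Bigr)\le2e^{-c_2n},\tag{19}
$$
where $c_2>0$ does not depend on $k$.

**Proposition 5.3.** *For every integer $T'$, test function $\varphi$ and $\delta>0$, the following events are negligible:*
$$
\Bigl\{\sup_{\tau\le T'}|\mathcal E_\varphi^0(\tau)-\mathcal M_\varphi(\tau)|>\delta\Bigr\},\qquad\Bigl\{\int_0^{kT'}\iota>\sqrt k\Bigr\}.
$$

*Proof.* Apply (12), then (15) on unit intervals, then (16) with $y=k$. Outside a negligible event,
$$
\int_0^{kT'}\chi\le k^{-1/2},\qquad R(kT')\le Ck,\qquad\int_0^{kT'}\lambda_0\iota\le Ck,\qquad\int_0^{kT'}\iota\le C .
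$$
This proves the second claim.

For a busy server, the drift of $\varphi(\theta_i)$ is
$$
\varphi'(\theta_i)+k\bigl[\varphi(\theta_i-1/k)-\varphi(\theta_i)\bigr]=\frac{\varphi''(\theta_i)}{2k}+O(k^{-2}).
$$
For an idle server, $\theta_i(t)=t$ and the drift is $\varphi'(t)$. Therefore
$$
\langle\rho_\tau-\rho_0,\varphi\rangle=\frac12\int_0^\tau\langle\rho_s,\varphi''\rangle ds+\int_0^{k\tau}\iota\varphi'\,dt+\mathcal M_\varphi(\tau)+O(1/k).\tag{20}
$$

Next, $d\iota=dR-\lambda_0\iota\,dt-d\mathcal M'$, where $n\mathcal M'$ is the compensated count of arrivals to idle slow servers. Integrating by parts against $\varphi'$ and using (10),
$$
\frac kL\int_0^t\iota\varphi'=\int_0^t\varphi'\,dR-\int_0^t\varphi'\,d\mathcal M'+O(1),\qquad t\le kT'.\tag{21}
$$
The martingale in (21) has jumps $O(1/n)$ and bracket $O(k/n)$. The event that it exceeds $k^{3/4}$ in absolute value is negligible.

It remains to average $\int\varphi'dR$. Fix $K$ and $\delta'$, and divide $[0,kT']$ into the blocks of Proposition 5.2 with $f=\varphi'$. By (12), every block starts with $\sum_{i\le n}Q_i\le Kn$, except with probability $C_ke^{-(K-C_0)n}$. By the Markov property, the probability that $\sqrt k$ or more blocks meet the hypotheses of Proposition 5.2 but violate (17) is at most $C_ke^{-c_1\sqrt k\,n}$. By (15), each such block, and any incomplete block, contributes $O(M)$.

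Outside these events,
$$
\sup_{\tau\le T'}\Bigl|\frac1k\int_0^{k\tau}\varphi'dR-\int_0^\tau\langle\rho_s,\varphi'p[\rho_s]\rangle ds\Bigr|\le\delta'T'+O(Mk^{-1/2}).
$$
Combine this with (20) and (21). Since $K$ and $\delta'$ are arbitrary, the first claim follows. $\square$

## 6. Why the Mean-Field Lift Fails

### 6.1 The Stationary Phases Are Not Uniform

Linear instability does not by itself keep a stationary law away from an equilibrium. We use in addition that entering $\mathcal A$ from near $\mathsf u$ is much cheaper than leaving it.

**Proposition 6.1.** *There are an open neighborhood $\mathcal U$ of $\mathsf u$ and $c_3>0$, depending only on $b$ and $L$, such that*
$$
\mathbb P(\rho^N(0)\in\mathcal U)\le e^{-c_3n/8}
$$
*for all large $k$ and then all large $N$.*

*Proof.* Take $\mathcal K,\mathcal A,\epsilon_0,T$ from Proposition 4.2. Propositions 4.1 and 5.3, with (19), give $c_3>0$ independent of $k$ such that
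$$
\mathbb P(\rho_0\in\mathcal A,\ \rho_T\notin\mathcal A)\le e^{-c_3n}.
$$
The sequence $(\rho_{lT})_{l\ge0}$ is stationary, because $kT$ is an integer. So entrances and exits have equal probability. For every integer $m\ge1$,
$$
\mathbb P(E_m)\le me^{-c_3n},\qquad E_m=\{\rho_0\notin\mathcal A,\ \rho_{mT}\in\mathcal A\}.\tag{22}
$$

Choose a control with $\|v\|_\infty^2\le c_3/8$ and an integer $m$ with $\Phi_{mT}^v\mathsf u\in\mathcal K$. Then choose $\mathcal U$ disjoint from $\mathcal A$ and so small that $\Phi_{mT}^v(\mathcal U)$ lies within $\epsilon_0/2$ of $\mathcal K$.

Suppose $\mathbb P(\rho_0\in\mathcal U)>e^{-c_3n/8}$. Define a path law $\mathbb Q$ by two changes. Condition the initial state on $\rho_0\in\mathcal U$, and change the stage rate of each busy slow server from $k$ to $k-v(t/k,\theta_i)$. Changing a Poisson rate from $k$ to $k-v$ costs at most $v^2/k$ in relative entropy per unit time. The control acts for time $k$, so
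$$
\operatorname{Ent}(\mathbb Q\mid\mathbb P)\le c_3n/8+n\|v\|_\infty^2\le c_3n/4 .
$$
For any event $E$, the entropy inequality gives
$$
\mathbb Q(E)\le\frac{c_3n/4+\log2}{\log(1/\mathbb P(E))}.\tag{23}
$$
In particular, negligible events have arbitrarily small $\mathbb Q$-probability for large $k$ and $N$.

Under $\mathbb Q$,
$$
\mathcal M_\varphi(\tau)=\int_0^\tau\langle\rho_s,v\varphi'\rangle ds+\widetilde{\mathcal M}_\varphi(\tau)+O\Bigl(\frac1k+\frac1k\int_0^k\iota\Bigr),
$$
where $\widetilde{\mathcal M}_\varphi$ is a martingale with bracket $O(1/n)$. By Proposition 5.3, the controlled residuals $\mathcal E_\varphi^v$ are therefore small in $\mathbb Q$-probability. Proposition 4.1 then gives $\mathbb Q(E_m)\ge1/2$.

But (22) and (23) give $\mathbb Q(E_m)\le1/4+o(1)$ as $N\to\infty$. This is a contradiction. $\square$

### 6.2 The Mean-Field Prediction

**Proposition 6.2.** *Mean-field equilibria exist for large $k$. Uniformly over them, $H_s(Q\ge2)\to\bar\sigma[\mathsf u]$ as $k\to\infty$.*

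*Proof.* In any environment, an isolated fast server has arrival rate at most $2\lambda$. By domination and (13), its stationary law satisfies
$$
\mathbb E[e^U;U>0]\le16\lambda/\mu .
$$
If $H_f$ satisfies this bound, then (10) and (11) hold for the isolated slow server, with empirical averages replaced by expectations and with $\chi=O(k^{-3})$. The calculation in Proposition 5.1 then gives $\mathbb Ee^U\le C$ for its stationary law. Its idle probability is $O(1/k)$.

The pairs $(H_s,H_f)$ satisfying these two moment bounds form a compact convex set. The map from an environment to the two stationary laws preserves this set. It is continuous, by tightness and uniqueness of stationary laws. Schauder's theorem gives an equilibrium, and every equilibrium lies in this set.

Now take equilibria with $k\to\infty$, and run the isolated slow server in stationarity. Given that it is busy, its stage counter is uniform by flow balance. Along a subsequence, $(\theta(0),Y(0))$ therefore converges in law, with limiting phase law $\mathsf u$ and a limiting $Y(0)$ of finite mean. Let $\sigma_j^*$ be the tails of this limit.

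By (11), the birth rates converge to $b(\sigma_j^*+\sigma_{j+1}^*)$. On bounded intervals the idle time vanishes, and the completion times converge to $\theta+\mathbb Z$. Since $\theta$ has no atoms, $Y(t)$ converges in law for each $t$. By stationarity, its limiting tails are $\sigma_j^*$ for every $t$.

The limit is thus a frozen process with phase law $\mathsf u$ and constant tails. Proposition 3.1(c) gives $\sigma_1^*=\bar\sigma[\mathsf u]$. $\square$

### 6.3 Proof of Theorem 2.1

By Propositions 3.1(b) and 3.2 and compactness,
$$
v_0=\min_{\rho\notin\mathcal U}V[\rho]>0 .
$$
Put $\delta_0=v_0/4$ and $\delta=\min\{\varepsilon,v_0/8\}$. Apply Proposition 5.2 with this $\delta$, with $K=C_0+1$ and with $f=0$.

Choose a system from Section 2.4 with $k$ so large that the preceding propositions apply and the total load is below $\varepsilon$. By Proposition 6.2, we may also assume that $H_s(Q\ge2)\ge\bar\sigma[\mathsf u]-v_0/8$ for every equilibrium. Keep this system fixed and let $N\to\infty$. Positive recurrence is given by Proposition 5.1.

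By (12) and Propositions 5.2 and 6.1, with probability tending to one, $\rho^N(0)\notin\mathcal U$ and (18) holds. Shift time by $M-2$. Then, with probability tending to one, $\sigma_1^N$ is within $\delta$ in $L^1[0,2]$ of a function of period one. That function has variance at least $v_0$. By Proposition 3.2, its mean is at most $\bar\sigma[\mathsf u]-v_0/2$. On this event,
$$
\operatorname{var}(\sigma_1^N)\ge v_0-4\delta\ge\frac{v_0}2,\qquad\int_0^1|\sigma_1^N(t+1)-\sigma_1^N(t)|\,dt\le\varepsilon,\qquad\int_0^1\sigma_1^N\le\bar\sigma[\mathsf u]-\frac{3v_0}8 .
$$
The first two inequalities prove assertion 1.

Stationarity gives $\operatorname{Var}(\sigma_1^N(0))\ge\mathbb E\operatorname{var}(\sigma_1^N)$. The slow servers are exchangeable, so the left side differs by $O(1/n)$ from the covariance in assertion 2. This proves assertion 2.

Finally, $\mathbb P(Q_1\ge2)=\mathbb E\int_0^1\sigma_1^N$. The third inequality therefore proves assertion 3. $\square$

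## 7. Discussion and Scope

For heterogeneous FIFO servers, two choices and a small total load do not justify replacing the stationary system by a mean-field fixed point. The chain is positive recurrent and its queues have exponential moments, yet the approximation error does not vanish as the system grows. Equation (3) explains the sign of the error: in the frozen system, any temporal variance lowers the time-averaged fraction of slow servers with a waiting job.

The theorem is an existence result. It requires $k$ to be much larger than $L\approx8\pi^4b^{-4}$, and the speed ratio to be larger still. The constant $\delta_0$ is small and is not computed. The load is light relative to total capacity, while the slow servers form a small fixed fraction of the system and are almost always busy. Nothing is claimed about moderate speed ratios, such as those in the benchmark of [15].

The proof shows that the stationary phase law avoids a neighborhood of the uniform law, but it does not identify where that law concentrates. It does not cover identical servers, exponents $\gamma$ outside $[0,1)$, or the form of Reflected UAS that inspects all $N$ queues.
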